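# An Exact Formulation of Near-Linear Size for the Rainflow Battery Degradation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rainflow counting is the standard way to turn a battery's state-of-charge profile into cycle depths, and hence into a degradation cost. This cost is known to be convex. It is defined by a procedure, however, and dispatch and market models therefore replace it by approximations. We show that rainflow counting can be expressed exactly by linear constraints. For a horizon of $T$ steps we give $O(T\log^2T)$ constraints, with coefficients $\pm1$ and no integer variables, whose least solution in the majorization order is the list of rainflow depths. The same constraints serve every convex stress function. Battery planning and operation under the true rainflow cost thus become ordinary quadratic or conic programs of near-linear size. For strictly convex stress we also prove that every exact formulation of this kind needs $\Omega(T\log T)$ inequalities, so the size is optimal up to one logarithmic factor.

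## I. Introduction

The operating cost of battery energy storage comes mostly from cell wear, and a deep cycle wears a cell more than several shallow cycles with the same throughput. The accepted model extracts cycles from the state-of-charge (SoC) profile with the rainflow algorithm and charges each cycle a convex function of its depth. To be useful in dispatch, sizing or market clearing, this cost must be placed inside an optimization problem.

Shi, Xu, Tan and Zhang [1] identified the lack of a closed form for the rainflow algorithm as the main obstacle. They showed that the cost is convex and minimized it by a subgradient method; see also [2]. Bansal, You, Gayme and Mallada [3] removed an implicit assumption from the convexity proof. They also wrote the depths as a piecewise linear map of the profile, with a matrix that depends on the profile itself. Neither result gives constraints that can be passed to a quadratic, conic or mixed-integer solver.

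Two approaches have been used instead. The first is the segment model of Xu, Zhao, Zheng, Litvinov and Kirschen [4], which divides the capacity into $J$ segments with linear costs. It is a linear program of size $\Theta(TJ)$ that approaches the rainflow cost as $J\to\infty$, but for strictly convex stress it is exact for no finite $J$. The second approach trains a policy by learning [5], [6]. Recent work [6] still takes the segment model as its optimization baseline and resorts to an evolutionary heuristic for the exact problem. We know of no earlier exact convex formulation.

This paper has two main results.

1. We give an explicit linear system of size $O(T\log^2T)$ that represents the rainflow cost exactly, for all convex stress functions at once (Theorem 1). The convexity theorem of [1] is an immediate consequence.
2. We show that, for any fixed strictly convex stress function, an exact formulation with linear constraints and a strictly convex plus linear objective needs $\Omega(T\log T)$ inequalities (Theorem 2).

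Several ingredients come from earlier work. The description of rainflow counts by interval crossings is due to Rychlik [7]. The clipping recursion that we use is the stop operator, whose relation to rainflow counting is classical [8]. It also underlies truncated variation [9], and the layers it generates are a continuous version of the segments in [4]. Relaxed comparator networks, and lower bounds by counting faces, come from Goemans' work on the permutahedron [10]; see also [11]. The new steps are a way to pool layers over a binary tree of time blocks without loss, and a cycle-sliding argument which shows that an exact formulation must in effect sort.

Section II describes the model. Section III states the theorems and constructs the system. Section IV applies it to battery optimization, and Section V gives an example and a size comparison. Section VI contains the proofs, and Section VII concludes.

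## II. Model

### A. Rainflow cycle counting

A profile is a vector $s=(s_0,\dots,s_T)\in\mathbb R^{T+1}$, with steps $\Delta s_t=s_t-s_{t-1}$. We use the standard four-point form of the algorithm, as in [2], [3], [4].

1. Reduce $s$ to its turning points, by deleting consecutive repetitions and interior points that lie between their neighbors.
2. While four consecutive points $x_1,x_2,x_3,x_4$ satisfy $|x_2-x_3|\le\min\{|x_1-x_2|,|x_3-x_4|\}$, record a full cycle between $x_2$ and $x_3$ and delete these two points.
3. Record a half cycle between each pair of consecutive remaining points.

A full cycle counts as one charging and one discharging half cycle. The resulting depths do not depend on the order of the deletions (Lemma 1).

Repeating the last value of $s$ changes no cycle. By at most doubling the horizon, we may therefore assume that $T=2n$ is a power of two. There are then at most $n$ half cycles of each direction. We write $d^{\rm ch}(s),d^{\rm dc}(s)\in\mathbb R^n$ for the charging and discharging depths, in nonincreasing order and padded with zeros. Note that $d^{\rm dc}(s)=d^{\rm ch}(-s)$.

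### B. Stress function and degradation cost

A *stress function* is a convex nondecreasing function $\Phi:[0,\infty)\to\mathbb R$ with $\Phi(0)=0$. Common choices are multiples of $d^\kappa$ with $\kappa\ge1$ and of $de^{\kappa d}$ with $\kappa>0$. Given two stress functions, the degradation cost is

$$f(s)=\sum_{k=1}^n\Phi_{\rm ch}\big(d^{\rm ch}_k(s)\big)+\sum_{k=1}^n\Phi_{\rm dc}\big(d^{\rm dc}_k(s)\big).\tag{1}$$

The cost optimized in [1] has $\Phi_{\rm ch}=\Phi_{\rm dc}$. The convention of [4] is $\Phi_{\rm ch}=0$.

For nonincreasing nonnegative vectors, we write $d\prec_w p$ (weak majorization) if $d_1+\dots+d_l\le p_1+\dots+p_l$ for every $l$. We also write $x_+=\max\{x,0\}$.

## III. Exact Formulation

**Theorem 1 (Rainflow counting by linear constraints).** *Let $T=2n$ be a power of two. The homogeneous linear system $P_T$ given by (3)–(7) below, in the variables $s\in\mathbb R^{T+1}$, $p,q\in\mathbb R^n$ and auxiliary variables, has the following properties.*

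*(a) For every profile $s$ there is a solution with $p=d^{\rm ch}(s)$ and $q=d^{\rm dc}(s)$.*

*(b) In every solution, $p$ and $q$ are nonincreasing and nonnegative, and $d^{\rm ch}(s)\prec_w p$ and $d^{\rm dc}(s)\prec_w q$.*

*(c) There are fewer than $2T(\log_2^2T+\log_2T+10)$ inequalities, and $O(T\log^2T)$ variables and equations. Each constraint has at most six nonzero coefficients, all equal to $\pm1$.*

*Consequently, for all stress functions and every profile $s$,*

$$f(s)=\min\Big\{\sum_{k=1}^n\Phi_{\rm ch}(p_k)+\sum_{k=1}^n\Phi_{\rm dc}(q_k)\ :\ (s,p,q)\text{ extends to a solution of }P_T\Big\}.\tag{2}$$

The right side of (2) is a partial minimum of a jointly convex problem, so $f$ is convex. The construction has three steps.

### A. Binary layers

A *layer* is a binary profile $w\in\{0,1\}^{T+1}$. It represents a thin slice of capacity that is either empty or full at each time. Let $u(w)$ be its number of ascents $0\to1$ and $v(w)$ its number of descents $1\to0$. Let $u_I(w)$ count the ascents within a time interval $I$.

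Up to a constant, every profile is a weighted sum of layers in which the layers with at least $k$ ascents have total weight $d^{\rm ch}_k$ (Lemma 2). Tracking ascent counts one time step after another would take order $T^2$ variables. We instead record, for each dyadic time block, only the distribution of ascent counts for each pair of end values.

When two blocks are joined, we pair the most active layers on the left with the most active compatible layers on the right. In terms of the recorded distributions, this amounts to merging two sorted lists.

### B. Relaxed merging networks

A comparator replaces two numbers by their maximum and minimum. When $r$ is a power of two, Batcher's odd–even network [12] is a fixed sequence of $r\log_2r+1$ comparators that turns any two nonincreasing lists of length $r$ into their nonincreasing union.

Following [10], replace each comparator, with inputs $x,x'$ and outputs $y,y'$, by

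$$y+y'=x+x',\qquad y\ge x,\qquad y\ge x'.\tag{3}$$

Here $y$ is the output that would carry the maximum. Let $\mathcal M_r$ be the resulting linear relation between the two input lists and the output list.

### C. The system $P_T$

A *block of size $r$* is a set of times $I=\{i,\dots,i+2r\}\subseteq\{0,\dots,T\}$, where $r\in\{1,2,4,\dots,n\}$ and $i$ is a multiple of $2r$. A block of size $2r$ has two halves of size $r$, which share its midpoint. Define the cone

$$C_r=\{(z_0,\dots,z_r):z_0\ge z_1\ge\dots\ge z_r\ge0\}.$$

For each block $I$ of size $r$ and each $a,b\in\{0,1\}$, introduce a vector $z_I^{ab}=(z^{ab}_{I,0},\dots,z^{ab}_{I,r})$. Its entry $k$ is meant to be the weight of the layers that start $I$ at $a$, end it at $b$, and have at least $k$ ascents in it.

*Smallest blocks.* For $I=\{i,i+1,i+2\}$, introduce eight variables $\mu_{I,w}\ge0$, indexed by $w\in\{0,1\}^I$. For $t\in\{i+1,i+2\}$ and $a,b,k\in\{0,1\}$, require

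$$\Delta s_t=\sum_w\mu_{I,w}\,\Delta w_t,\qquad z^{ab}_{I,k}=\sum_{w:\ w_i=a,\ w_{i+2}=b,\ u_I(w)\ge k}\mu_{I,w}.\tag{4}$$

*Joining two blocks.* Let $I$ have left and right halves $L,R$ of size $r$. For each triple $(a,b,c)\in\{0,1\}^3$ of values at the start, midpoint and end of $I$, introduce new vectors $\alpha^{abc},\beta^{abc}\in C_r$ and $\gamma^{abc}\in C_{2r}$. Require

$$z_L^{ab}=\alpha^{ab0}+\alpha^{ab1},\qquad z_R^{bc}=\beta^{0bc}+\beta^{1bc},\qquad z_I^{ac}=\gamma^{a0c}+\gamma^{a1c}.\tag{5}$$

For each triple, with superscripts omitted, also require

$$\alpha_0=\beta_0=\gamma_0,\qquad(\alpha_1,\dots,\alpha_r;\ \beta_1,\dots,\beta_r;\ \gamma_1,\dots,\gamma_{2r})\in\mathcal M_r.\tag{6}$$

*Reading off the depths.* Let $z^{ab}$ be the vectors of the block $\{0,\dots,T\}$, and put $z^{ab}_{n+1}=0$. For $k=1,\dots,n$, require

$$p_k=\sum_{a,b}z^{ab}_k,\qquad q_k=z^{00}_k+z^{11}_k+z^{10}_{k-1}+z^{01}_{k+1}.\tag{7}$$

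### D. A lower bound

The rainflow algorithm runs in linear time, so one might hope for a formulation of linear size. The next theorem rules this out for formulations like (2), even if they are tailored to a single stress function.

**Theorem 2 (Lower bound).** *Let $T=2n$, and let $\Phi_{\rm ch}+\Phi_{\rm dc}$ be strictly convex on $[0,1]$. Let $Q$ be a polyhedron of points $(s,y,z)$, described by $M$ inequalities and any number of equations. Let $g$ be affine, and let $G$ be strictly convex on a convex set containing every $z$ that occurs in $Q$. Suppose that*

$$f(s)=\min\{g(s,y,z)+G(z):(s,y,z)\in Q\}\qquad\text{for all }s\in[0,1]^{T+1}.$$

*Then $M\ge\log_2(n!)=\Omega(T\log T)$.*

Since equations are not counted, $z$ may be any list of linear forms in the other variables. The theorem therefore covers every convex quadratic program. It also covers every polyhedral formulation whose objective is a linear term plus strictly convex functions of linear forms.

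## IV. Battery Optimization

Let $\omega\in\Omega$ collect the decisions of a planning or operation problem, and let $s(\omega)$ be the SoC profile, an affine function of $\omega$. The set $\Omega$ is arbitrary. It may describe power and SoC limits, efficiencies, network constraints or commitment decisions. With revenue $R$ and replacement cost $B>0$, the problem is

$$\max_{\omega\in\Omega}\ R(\omega)-Bf(s(\omega)).\tag{8}$$

This includes the market problem of [1].

**Corollary 1.** *Problem (8) has the same optimal value and the same optimal decisions $\omega$ as*

$$\max\ R(\omega)-B\sum_{k=1}^n\big[\Phi_{\rm ch}(p_k)+\Phi_{\rm dc}(q_k)\big]\quad\text{subject to }\ \omega\in\Omega,\ \ s=s(\omega),\ \ P_T.\tag{9}$$

*If both stress functions are strictly convex, then in every optimal solution $p$ and $q$ are exactly the sorted rainflow depths of $s(\omega)$.*

*Proof.* Fix $\omega$ and apply (2). Under strict convexity the minimizing $(p,q)$ is unique, and Theorem 1(a) identifies it. ∎

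Suppose that $\Omega$ is a polyhedron and $R$ is concave and piecewise linear or quadratic. Then (9) belongs to a standard problem class.

- For $\Phi(d)\propto d^2$ it is a convex quadratic program. With rational data, an exact optimum can be found in polynomial time [13].
- For $\Phi(d)\propto d^\kappa$, each stress term needs one three-dimensional power cone.
- For $\Phi(d)\propto de^{\kappa d}$, each term needs one exponential cone and one second-order cone. Indeed, $\theta\ge de^{\kappa d}$ holds exactly when $\theta\ge de^{\kappa\rho/d}$ for some $\rho\ge d^2$, with the usual closure at $d=0$.

If $\Omega$ has integer variables, (9) adds no new ones. Several batteries need one copy of $P_T$ each.

The formulation also covers sizing. Since $P_T$ is homogeneous, it can be written in energy units. With capacity $E>0$ as a variable and replacement cost proportional to $E$, each stress term becomes the jointly convex perspective $E\,\Phi(p_k/E)$.

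Finally, damage need not be additive over cycles. Every symmetric, convex, coordinatewise nondecreasing function is monotone under $\prec_w$ [14, Ch. 3]. By Theorem 1(a) and (b), any such function of the depths can be minimized or bounded above exactly by applying it to $p$ or $q$. A warranty limit on the total depth of the ten deepest discharges, for example, is one linear inequality in $q$.

## V. Case Study

### A. A worked profile

Take $s=(2,5,1,9,3,7,0,8,2)$, in units of 10% of capacity. Rainflow counting extracts one full cycle of depth $4$ and leaves the points $2,5,1,9,0,8,2$. Hence $d^{\rm ch}=(8,8,4,3)$ and $d^{\rm dc}=(9,6,4,4)$. Lemma 2 gives the following layers.

| Weight | Layer | Ascents | Descents |
|---|---|---|---|
| 3 | 010101010 | 4 | 4 |
| 1 | 110101010 | 3 | 4 |
| 2 | 000111010 | 2 | 2 |
| 1 | 000111011 | 2 | 1 |
| 1 | 000100011 | 2 | 1 |
| 1 | 111100000 | 0 | 1 |

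Their weighted sum is $s$. The layers with at least $1,2,3,4$ ascents weigh $8,8,4,3$, and those with at least $1,2,3,4$ descents weigh $9,6,4,4$. In the final join, the second and last rows form the class $(a,b,c)=(1,0,0)$. For this class $\alpha=(2;1,0)$, $\beta=(2;1,1)$ and $\gamma=(2;1,1,1,0)$.

### B. Comparison with the segment model

The segment model [4] has four bound constraints per segment and step. The table gives the value of $J$ at which its number of inequalities reaches the bound of Theorem 1(c).

| $T$ | Long enough for | Inequalities per step in $P_T$, at most | Equivalent $J$ |
|---|---|---|---|
| 128 | one day at 15 minutes | 132 | 33 |
| 512 | one day at 5 minutes | 200 | 50 |
| 2048 | two hours at 4 seconds, as in [1] | 284 | 71 |
| 16384 | one year at 1 hour | 440 | 110 |

Sixteen segments were accurate on the market data of [4], but no fixed $J$ gives a bounded relative error. If $\Phi(d)\propto d^\kappa$ with $\kappa>1$, a cycle of depth $\delta\le1/J$ is overcharged by a factor of at least $(J\delta)^{1-\kappa}$. For $\kappa=2$, $J=16$ and $\delta=1\%$, this factor is $6.25$. These comparisons concern size and accuracy; we report no solver timings.

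## VI. Proof

### A. Crossings and layers

For $x\le x'$, label each point of $s$ by $\mathsf L$ if it is below $x$ and by $\mathsf H$ if it is above $x'$. Discard the unlabeled points. Let $N_s(x,x')$ be the number of adjacent pairs $\mathsf{LH}$ in the resulting word. This number cannot increase on passing to a subsequence.

**Lemma 1** (cf. [7])**.** *For any order of deletions, $N_s(x,x')$ is the number of charging half cycles with lower end below $x$ and upper end above $x'$. Hence, for $h\ge0$,*

$$V_h(s):=\sum_k\big(d^{\rm ch}_k(s)-h\big)_+=\int_{\mathbb R}N_s(x,x+h)\,dx.\tag{10}$$

A proof is in the Appendix. The function $h\mapsto V_h(s)$ determines $d^{\rm ch}(s)$, so the depths do not depend on the order of deletions. Also $V_0(s)=\sum_t(\Delta s_t)_+$, because for almost every $x$ the number $N_s(x,x)$ counts the steps that cross $x$ upward.

**Lemma 2.** *Let $s$ be a profile and $H=\max s-\min s$.*

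*(i) For every $h\ge0$ there are $l\ge0$ and times $i_1<j_1<\dots<i_l<j_l$ such that*
$$V_h(s)=\sum_{k=1}^l(s_{j_k}-s_{i_k}-h).$$

*(ii) There is a piecewise constant family of layers $w(\eta)$, defined for all but finitely many $\eta\in(0,H)$, such that*
$$s_t=\min s+\int_0^Hw_t(\eta)\,d\eta,\qquad u(w(\eta))=\#\{k:d_k^{\rm ch}>\eta\},\qquad v(w(\eta))=\#\{k:d_k^{\rm dc}>\eta\}.$$

*(iii) In this family, if $\eta<\eta'$ and the layers $w(\eta),w(\eta')$ agree at both ends of a time interval $I$, then $u_I(w(\eta))\ge u_I(w(\eta'))$.*

*Proof.* Fix a time $t^*$ at which $s$ is smallest. For $t\ne t^*$, let $t'$ be the neighbor of $t$ that is closer to $t^*$. For $h\ge0$ define, working outward from $t^*$,

$$e_{t^*}(h)=0,\qquad e_t(h)=\min\big\{h,\ \max\{0,\ e_{t'}(h)+s_t-s_{t'}\}\big\}.\tag{11}$$

Put $y=s-e(h)$, so that $s-h\le y\le s$. Both $e_t-e_{t'}$ and $y_t-y_{t'}$ lie between $0$ and $s_t-s_{t'}$. Moreover, $y$ moves only when (11) clips:

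$$y_t<y_{t'}\ \Rightarrow\ y_t=s_t,\qquad\qquad y_t>y_{t'}\ \Rightarrow\ y_t=s_t-h.\tag{12}$$

By induction, $y_t\ge s_{t^*}=y_{t^*}$ for all $t$.

*(i)* Call a maximal interval on which $y$ is constant a *valley* if its adjacent values are higher, and a *peak* if they are lower. Suppose $y$ is not constant. We claim that every valley contains a time with $y=s$, and every peak contains a time with $y=s-h$. If the interval does not contain $t^*$, apply (12) at its end nearest to $t^*$. If it contains $t^*$, it is a valley, and $y_{t^*}=s_{t^*}$.

For each valley that is followed by a peak, choose such a time $i_k$ in the valley and such a time $j_k$ in the next peak. If $y$ is constant, take $l=0$. Then

$$\sum_t(\Delta y_t)_+=\sum_{k=1}^l(s_{j_k}-s_{i_k}-h)\le\int N_s(x,x+h)\,dx\le\int N_y(x,x)\,dx=\sum_t(\Delta y_t)_+.$$

The first inequality holds because $N_s(x,x+h)\ge\#\{k:s_{i_k}<x<s_{j_k}-h\}$. The second holds because $s_t<x$ implies $y_t<x$, and $s_t>x+h$ implies $y_t>x$. All terms are therefore equal, and (10) gives (i).

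The same chain applies to the pair $-s$ and $-y-h$, for which valleys and peaks exchange roles. Thus

$$\sum_t(\Delta y_t)_+=V_h(s),\qquad\sum_t(-\Delta y_t)_+=V_h(-s).\tag{13}$$

*(ii)* By induction in (11), each function $h\mapsto e_t(h)$ is continuous, vanishes at $0$, and has finitely many linear pieces with slopes in $\{0,1\}$. Exclude all breakpoints and all rainflow depths, and let $w_t(\eta)$ be the slope of $e_t$ at $\eta$. For $h=H$ no clipping occurs, so $e_t(H)=s_t-\min s$. This gives the integral formula.

If $s_t\ge s_{t'}$, then $e_t=\min\{h,e_{t'}+s_t-s_{t'}\}$, so $w_t\ge w_{t'}$. If $s_t\le s_{t'}$, then likewise $w_t\le w_{t'}$. Hence no layer moves against $s$ at any step. Using (13), for $0\le h\le H$ we get

$$\int_0^hu(w(\eta))\,d\eta=\sum_t(\Delta e_t(h))_+=V_0(s)-V_h(s)=\sum_k\min\{d^{\rm ch}_k,h\}.$$

Differentiating in $h$ gives the formula for $u$. The formula for $v$ follows in the same way from the second identity in (13).

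*(iii)* Suppose $w_t(\eta')\ne w_{t'}(\eta')$. Then (11) clips for $h$ near $\eta'$. So either $w_t(\eta')=1$ and $e_t(\eta')=\eta'$, or $w_t(\eta')=0$ and $e_t(\eta')=0$. Since $e_t(0)=0$ and all slopes lie in $\{0,1\}$, in both cases $w_t(\eta)=w_t(\eta')$.

It follows that every maximal constant run of $w(\eta')$ contains a time at which the two layers agree. Take $t^*$ if the run contains it, and otherwise take the end of the run nearest to $t^*$.

Now restrict to $I$. The runs of $w(\eta')$ that touch an end of $I$ agree with $w(\eta)$ at that end, by assumption. The other runs are complete, so they also contain a time of agreement. The alternating sequence of run values of $w(\eta')$ on $I$ is therefore a subsequence of $w(\eta)$ on $I$. This proves (iii). ∎

### B. The rainflow depths are feasible

We prove Theorem 1(a). Take the layers of Lemma 2, and write $|\cdot|$ for Lebesgue measure on $(0,H)$. For a smallest block $I$, let $\mu_{I,w}$ be the measure of the $\eta$ for which $w(\eta)$ restricts to $w$ on $I$. For every block, let

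$$z^{ab}_{I,k}=\big|\{\eta: w(\eta)\text{ has end values }a,b\text{ on }I,\ \ u_I(w(\eta))\ge k\}\big|.$$

Then (4) holds.

Consider a block $I$ with halves $L,R$ of size $r$, and a triple $(a,b,c)$. Let $X$ be the set of $\eta$ whose layers take these values at the start, midpoint and end of $I$. Let $\alpha_k$, $\beta_k$ and $\gamma_k$ be the measures of the subsets of $X$ on which $u_L\ge k$, $u_R\ge k$ and $u_I\ge k$, respectively. The cone constraints and (5) hold, and $\alpha_0=\beta_0=\gamma_0=|X|$.

The set $X$ is a finite union of intervals. Place them side by side, in order, to identify $X$ with $(0,|X|)$. By Lemma 2(iii), both $u_L$ and $u_R$ are nonincreasing there. So, apart from finitely many points,

$$u_L(\eta)=\#\{k\ge1:\alpha_k>\eta\},\qquad u_R(\eta)=\#\{k\ge1:\beta_k>\eta\}.$$

Thus $u_I=u_L+u_R$ counts the entries of $(\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_r)$ that exceed $\eta$. It follows that $\gamma_k$ is the $k$th largest of these entries. The values computed by the true merging network therefore satisfy (3) and (6).

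Finally, a layer with end values $a,b$ has $v=u+a-b$. By (7) and Lemma 2(ii),
$$p_k=|\{u\ge k\}|=d_k^{\rm ch},\qquad q_k=|\{v\ge k\}|=d^{\rm dc}_k.\qquad∎$$

### C. No solution undercounts

We prove Theorem 1(b). Because the comparators are relaxed, a solution of $P_T$ need not describe an actual family of layers. We show directly that it still bounds every collection of rises and falls of $s$.

For $z\in C_r$ and an integer $\ell\le r$, put

$$S(z,\ell)=\begin{cases}z_1+\dots+z_\ell,&\ell\ge0,\\ \ell z_0,&\ell<0.\end{cases}$$

This is linear in $z$ and nondecreasing in $\ell$.

**Lemma 3.** *If $\alpha,\beta\in C_r$ and $\gamma\in C_{2r}$ satisfy (6), then*
$$S(\alpha,i)+S(\beta,j)\le S(\gamma,i+j)\qquad\text{for }-1\le i,j\le r.$$

*Proof.* For $i,j\ge0$ we use the argument of [10]. Put a mark $1$ on the first $i$ inputs of one list and the first $j$ inputs of the other, and a mark $0$ on the remaining inputs. Pass the marks through the true network. By (3), the sum of the variables carrying mark $1$ does not decrease at any comparator. Both lists of marks are sorted, so the ones end on the first $i+j$ outputs. This gives the inequality.

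If $i,j\le0$, both sides equal $(i+j)\gamma_0$. If $i=-1$ and $j\ge1$, then $\beta_j\le\beta_0=\alpha_0$ gives
$$S(\alpha,-1)+S(\beta,j)\le S(\alpha,0)+S(\beta,j-1)\le S(\gamma,j-1).$$
The remaining case is symmetric. ∎

Fix a solution of $P_T$. By (4) and (5), $z_I^{ab}\in C_r$ for every block $I$ of size $r$. In particular, $p$ and $q$ are nonincreasing and nonnegative.

Fix also a selection of steps $\xi\in\{0,1\}^T$. For a block $I=\{i,\dots,j\}$ of size $r$, write $\xi_I(s)=\sum_{t=i+1}^j\xi_t\Delta s_t$, and define

$$\ell_I^{ab}=\max\{\xi_I(w):w\in\{0,1\}^I,\ w_i=a,\ w_j=b\}.$$

A layer with at most one switch shows that $\ell^{ab}_I\ge-1$. Since $\xi_I(w)\le u_I(w)$, we also have $\ell^{ab}_I\le r$. Concatenating maximizers on the two halves of a block gives

$$\ell_L^{ab}+\ell_R^{bc}\le\ell_I^{ac}.\tag{14}$$

**Lemma 4.** *For every block $I=\{i,\dots,j\}$,*

$$s_j-s_i=\sum_{a,b}(b-a)\,z^{ab}_{I,0},\qquad\qquad\xi_I(s)\le\sum_{a,b}S\big(z_I^{ab},\ell_I^{ab}\big).\tag{15}$$

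*Proof.* We use induction on the size of $I$. For size one, the identity follows from (4). A word $w$ with end values $a,b$ satisfies $\xi_I(w)\le\min\{u_I(w),\ell^{ab}_I\}$. Multiply by $\mu_{I,w}$ and sum over these words. The right side becomes $-z^{ab}_{I,0}$, $0$ or $z^{ab}_{I,1}$ when $\ell_I^{ab}$ is $-1$, $0$ or $1$, respectively. In each case this is $S(z_I^{ab},\ell_I^{ab})$. Summing over $a,b$ gives the inequality.

Now let $I$ have halves $L,R$. The identity follows from (5), from $\alpha_0=\beta_0=\gamma_0$, and from $(b-a)+(c-b)=c-a$. For the inequality,

$$\begin{aligned}
\xi_I(s)=\xi_L(s)+\xi_R(s)
&\le\sum_{a,b,c}\Big[S\big(\alpha^{abc},\ell_L^{ab}\big)+S\big(\beta^{abc},\ell_R^{bc}\big)\Big]&&\text{by induction and (5)}\\
&\le\sum_{a,b,c}S\big(\gamma^{abc},\ell_L^{ab}+\ell_R^{bc}\big)&&\text{by Lemma 3}\\
&\le\sum_{a,b,c}S\big(\gamma^{abc},\ell_I^{ac}\big)&&\text{by (14)}\\
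&=\sum_{a,c}S\big(z_I^{ac},\ell_I^{ac}\big)&&\text{by (5).}\qquad∎
\end{aligned}$$

Take any times $i_1<j_1<\dots<i_l<j_l$ with $l\ge1$. Necessarily $l\le n$. We apply Lemma 4 twice to the whole horizon.

First let $\xi$ select the steps $t$ with $i_k<t\le j_k$ for some $k$. A layer gains at most $1$ on each of these $l$ intervals, so $\ell^{ab}\le l$. By (15) and (7),

$$\sum_{k=1}^l(s_{j_k}-s_{i_k})\le p_1+\dots+p_l.\tag{16}$$

Next let $\xi$ select all the other steps. On these steps a layer with end values $a,b$ gains $b-a+\sum_k(w_{i_k}-w_{j_k})$, so $\ell^{ab}\le l+b-a$. With the convention $z^{ab}_{n+1}=0$, (15) gives

$$s_T-s_0+\sum_{k=1}^l(s_{i_k}-s_{j_k})\le\sum_{a,b}S(z^{ab},l+b-a).$$

Substitute $s_T-s_0=z_0^{01}-z_0^{10}$ and use $z^{01}_1\le z^{01}_0$. This yields

$$\begin{aligned}\sum_{k=1}^l(s_{i_k}-s_{j_k})&\le S(z^{00},l)+S(z^{11},l)+\big[z_0^{10}+S(z^{10},l-1)\big]+\big[S(z^{01},l+1)-z_0^{01}\big]\\&\le q_1+\dots+q_l.\end{aligned}\tag{17}$$

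Combine (16) with Lemma 2(i) for $s$, and (17) with Lemma 2(i) for $-s$. For every $h\ge0$ we obtain

$$\sum_k(d_k^{\rm ch}-h)_+\le\sum_k(p_k-h)_+,\qquad\sum_k(d_k^{\rm dc}-h)_+\le\sum_k(q_k-h)_+.\tag{18}$$

For any $l\le n$, the choice $h=p_l$ gives
$$\sum_{k\le l}d^{\rm ch}_k\le lh+\sum_k(d^{\rm ch}_k-h)_+\le lh+\sum_k(p_k-h)_+=\sum_{k\le l}p_k.$$
The same argument applies to $q$. ∎

### D. The cost formula and the size

On any finite set of nonnegative arguments, a stress function agrees with its piecewise linear interpolant through those arguments and $0$. That interpolant is a nonnegative combination of functions $(\,\cdot-h)_+$ with $h\ge0$. By (18), every solution of $P_T$ therefore has objective value at least $f(s)$. Part (a) attains this value, which proves (2).

For part (c), write $n=2^m$. The smallest blocks contribute $8n$ inequalities. For $r=2^i$ with $0\le i<m$, there are $n/(2r)$ joins of two blocks of size $r$. Each join has eight triples. Each triple has $4r+3$ cone inequalities and $2(ri+1)$ comparator inequalities. The total is

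$$8n+\sum_{i=0}^{m-1}\Big(8ni+16n+\frac{20n}{2^i}\Big)=4n(m^2+3m+12)-40.$$

Since $m=\log_2T-1$, this equals $2T(\log_2^2T+\log_2T+10)-40$. The numbers of variables and equations have the same order. The statement about coefficients can be read from (3)–(7). This completes the proof of Theorem 1. ∎

### E. Proof of Theorem 2

Put $\Phi=\Phi_{\rm ch}+\Phi_{\rm dc}$. A *pulse train* is a profile $(0,x_1,0,x_2,\dots,0,x_n,0)$ with positive heights. By Lemma 1, its charging depths and its discharging depths are both the numbers $x_i$. Its cost is $\sum_i\Phi(x_i)$, so $f$ is strictly convex on pulse trains with heights in $(0,1)$.

Fix $n$ distinct heights in $(0,1)$. Their $n!$ orderings give pulse trains $s^\pi$ with a common cost $F$. For each $\pi$, choose a minimizer $\zeta^\pi=(s^\pi,y^\pi,z^\pi)\in Q$.

*Step 1: if $f$ is constant on a segment $[s,s']\subseteq[0,1]^{T+1}$, then minimizers over $s$ and $s'$ have the same $z$.* Otherwise their midpoint lies in $Q$ and, by strict convexity of $G$, has objective value below $f((s+s')/2)$. This is impossible.

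*Step 2: all the $z^\pi$ are equal.* It suffices to exchange two adjacent pulses, of heights $a<b$. Keep the rest of the profile fixed, and consider the two segments

$$(0,\ a+\tau,\ \tau,\ b,\ 0)\qquad\text{and}\qquad(0,\ b,\ \tau,\ a+\tau,\ 0),\qquad0\le\tau\le b-a.$$

At $\tau=0$ they give the two orders of the pulses, and at $\tau=b-a$ they meet. Along this path the small cycle slides up one side of the large pulse and down the other. At every point, the four-point rule removes a full cycle of depth $a$ and leaves the same pulse train. Hence $f=F$ on both segments, and Step 1 applies.

Write $z^\circ$ for the common value of the $z^\pi$. Then $g(\zeta^\pi)=F-G(z^\circ)$ for every $\pi$.

*Step 3: different $\zeta^\pi$ have different sets of tight inequalities.* Suppose that $\zeta^\pi$ and $\zeta^\sigma$ have the same tight set, with $\pi\ne\sigma$. For small $\varepsilon>0$, the point $\zeta=\zeta^\pi+\varepsilon(\zeta^\pi-\zeta^\sigma)$ then lies in $Q$. Its profile $s$ is a pulse train with heights in $(0,1)$.

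The point $\zeta$ has $z=z^\circ$ and $g=F-G(z^\circ)$, so $f(s)\le F$. On the other hand, $f$ is strictly convex along this line of pulse trains and equals $F$ at both $s^\sigma$ and $s^\pi$. Since $s$ lies beyond $s^\pi$, we get $f(s)>F$, a contradiction.

There are at most $2^M$ tight sets, so $2^M\ge n!$. ∎

## VII. Conclusion

Rainflow counting can be carried out inside an optimization problem by a sparse linear system that depends only on the horizon. The system is exact for every convex stress function, uses no integer variables, and has size $O(T\log^2T)$. The cycle-based model of [1] can therefore be used with standard quadratic, conic and mixed-integer solvers without approximating the cost.

Within the class of Theorem 2, at least $\Omega(T\log T)$ inequalities are necessary. We have not closed the remaining factor of $\log T$. The lower bound also leaves open whether more general nonlinear constraints allow a smaller formulation.

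## References

[1] Y. Shi, B. Xu, Y. Tan, and B. Zhang, "A convex cycle-based degradation model for battery energy storage planning and operation," arXiv:1703.07968, 2017.

[2] Y. Shi, B. Xu, Y. Tan, D. Kirschen, and B. Zhang, "Optimal battery control under cycle aging mechanisms in pay for performance settings," *IEEE Trans. Automatic Control*, vol. 64, 2019. arXiv:1709.05715.

[3] R. K. Bansal, P. You, D. F. Gayme, and E. Mallada, "Storage degradation aware economic dispatch," arXiv:2010.00683, 2020.

[4] B. Xu, J. Zhao, T. Zheng, E. Litvinov, and D. S. Kirschen, "Factoring the cycle aging cost of batteries participating in electricity markets," *IEEE Trans. Power Systems*, vol. 33, 2018. arXiv:1707.04567.

[5] K. Kwon and H. Zhu, "Reinforcement learning-based optimal battery control under cycle-based degradation cost," *IEEE Trans. Smart Grid*, vol. 13, 2022.

[6] E. Safarzadeh Ravajiri, J. Drgoňa, M. Mehrtash, and B. F. Hobbs, "End-to-end battery dispatch with exact rainflow degradation via mixed-integer differentiable predictive control," arXiv:2609.12968, 2026.

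[7] I. Rychlik, "Note on cycle counts in irregular loads," *Fatigue & Fracture of Engineering Materials & Structures*, vol. 16, 1993.

[8] M. Brokate and J. Sprekels, *Hysteresis and Phase Transitions*. Springer, 1996.

[9] R. M. Łochowski and P. Miłoś, "On truncated variation, upward truncated variation and downward truncated variation for diffusions," *Stochastic Processes and their Applications*, vol. 123, 2013.

[10] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Mathematical Programming*, vol. 153, 2015.

[11] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," arXiv:1011.3597, 2010.

[12] K. E. Batcher, "Sorting networks and their applications," in *Proc. AFIPS Spring Joint Computer Conference*, 1968.

[13] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, 1980.

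[14] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

## Appendix: Proof of Lemma 1

Fix $x\le x'$. We follow $N=N_s(x,x')$ through the three steps of the rainflow algorithm.

*Step 1.* If a deleted point is labeled, one of its neighbors carries the same label. So $N$ does not change.

*Step 2.* The four points satisfy $x_1\le x_3<x_2\le x_4$ or the reverse inequalities.

If $x_2$ and $x_3$ carry opposite labels, the four points read $\mathsf{LHLH}$ or $\mathsf{HLHL}$. The deletion then lowers $N$ by one. This is exactly the case in which the recorded cycle has its lower end below $x$ and its upper end above $x'$.

Otherwise at most one kind of label occurs on $x_2,x_3$. Both points lie between $x_1$ and $x_4$, so any such label also occurs on $x_1$ or $x_4$. The deletion then leaves $N$ unchanged.

*Step 3.* It remains to show that, in the final sequence, every adjacent pair $\mathsf{LH}$ of the word comes from two consecutive points. Suppose instead that unlabeled points lie between the $\mathsf L$ and the $\mathsf H$. The first and last legs of this stretch both rise, and the legs alternate in direction. So at least one leg joins two unlabeled points.

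Choose a shortest leg of that kind in the stretch. It is no longer than any neighboring leg of the same kind. If it is adjacent to the first leg, it is shorter than that leg, because it ends at a level of at least $x$ while the first leg starts below $x$. Likewise it is shorter than the last leg if it is adjacent to it. Step 2 would therefore still apply, a contradiction.

Hence the final value of $N$ counts the remaining charging half cycles that go from below $x$ to above $x'$. This proves the first claim. A half cycle of depth $d$ is counted in $N_s(x,x+h)$ for a set of $x$ of measure $(d-h)_+$, which gives (10). ∎
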